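# Instance-Optimal Learned Indexing and Sorting, and the Price of Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for learned indexes show that a particular design is fast on data from a particular family of distributions. They do not say how fast a learned index can be on the dataset at hand, or how to reach that speed. We answer both questions up to a constant factor, for any class of monotone models and with no assumption on the data. For the usual model classes, we build in linear time and space an index that is within an absolute constant factor of the best linear-size hierarchy of models and comparisons. If it is built for a query distribution $P$, it stays competitive with the best index for every other distribution $Q$, up to an additive $O(\mathrm{KL}(Q\|P))$. This also gives an instance-optimal learned sorting algorithm. Under insertions with total variation shift $\delta$, we match the best index chosen in hindsight up to a constant factor and an additive $O(\delta\log\log n)$. We prove that this term is necessary for general model classes. The main idea is to choose each model by a randomized election among the keys.

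## 1 Introduction

A learned index finds a key by evaluating models that predict its position and then correcting the prediction with comparisons (Kraska et al., 2018). Its speed depends on the data, so the central theoretical question is when it is faster than a search tree, and by how much.

The known answers are sufficient conditions. For samples from a density bounded above and below, queries take $O(\log\log n)$ expected time (Zeighami & Shahabi, 2023). A square-integrable density on a bounded interval already allows $O(1)$ (Croquevielle et al., 2024). Zeighami & Shahabi (2024) extended the theory to insertions and sorting through *distribution learnability*. When models are cheap and the insertion distributions differ by at most $\delta$ in total variation, their index takes $O(\log\log n+\log(\delta\sqrt n))$ time per operation.

These results are silent on data outside their assumptions. On data inside them, they do not exclude a much faster index made of the same models. And the dynamic bound falls back to $O(\log n)$ for every fixed $\delta>0$.

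In this paper we replace distributional assumptions with a benchmark: the best index that can be assembled from a given model class with full knowledge of the data and the queries. We show that one algorithm attains this benchmark on every dataset, and we determine how much more distribution shift can cost.

### 1.1 Summary of Results

Let $\mathrm{OPT}(A)$ be the smallest average search cost of any index on the key set $A$, plus a logarithmic charge for superlinear size (Sec. 2.2). It lies between a constant and $O(\log n)$. Table 1 lists our results.

| Operation | Earlier bound, under distributional assumptions | This paper |
|---|---|---|
| Static indexing | $O(1)$ for square-integrable densities | $O(\mathrm{OPT})$ on every dataset |
| Built for $P$, queried from $Q$ | | $O(\text{best cost for }Q+\mathrm{KL}(Q\Vert P))$ |
| Insertions with shift $\delta$ | $O(\log\log n+\log(\delta\sqrt n))$ | $O(\mathrm{OPT}+\delta\log\log n)$ |
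| Arbitrary updates and queries | | $O(\text{best cost in hindsight}+\log\log n)$ |
| Lower bound, unrestricted models | | $\Omega(\delta\log\log n)$ although $\mathrm{OPT}<3$ |
| Sorting | $O(n\log\log n)$ | $O(n\cdot\mathrm{OPT})$ on every dataset |

*Table 1: Expected costs. Our structures use linear space. The dynamic bounds are amortized, and they and the sorting bound include all training.*

**Static Indexing.** Theorem 4.1 compares our index with every competitor, query by query, through one inequality. An index built with no knowledge of the workload is therefore near-optimal for all workloads that are not too concentrated. The competitive ratio does not depend on the model class.

**Dynamic Indexing.** Theorem 4.3 covers arbitrary insertions, deletions and queries. Deletions and query distributions were both left open by Zeighami & Shahabi (2024). Theorem 4.5 shows that the dependence on $\delta$ cannot be improved in a result that covers all model classes.

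**Sorting.** Theorem 4.6 matches, on every input, the best recursive partitioning of that input by models and comparisons.

## 2 Preliminaries

### 2.1 Problem Setting

**Setup.** A key set $A=\{0=a_0<\dots<a_n=1\}$ has $n$ *gaps* $[a_{i-1},a_i)$. A search for $x\in[0,1)$ returns the gap containing $x$. This answers an exact match query and gives the start of a range scan. A *workload* is a probability distribution on the gaps.

We use a unit-cost real RAM with random numbers, and with rounding for table addresses. Space is counted in words. Logarithms are binary, and $\log\log n$ means $\log\log(n+4)$.

**Distribution Shift.** As in Zeighami & Shahabi (2024), insertions have *shift* $\delta$ if they are drawn independently from distributions whose pairwise total variation distances are at most $\delta$. We take these distributions to be atomless, so keys are distinct. Only Corollary 4.4 and Theorem 4.5 involve random data. Elsewhere the input is arbitrary but fixed in advance, and expectations are over the algorithm's coins.

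### 2.2 Learned Indexes

**Models.** A *model class* $\mathcal F$ is a nonempty set of nondecreasing functions $[0,1]\to\mathbb R$ that is closed under $f\mapsto\alpha f+\beta$ for $\alpha\ge0$ and $\beta\in\mathbb R$. The *span* of $f$ on a finite set $B$ is $f(\max B)-f(\min B)$, or $0$ if $B$ is empty.

**Definition 2.1.** An *index* on a finite set of keys is a rooted tree whose nodes are sets of consecutive keys. The root is the whole set and the leaves are singletons. Each internal node $v$ is partitioned into its children in one of two ways:

- by a *comparison*, into a prefix and a suffix;
- by a *model* $f_v\in\mathcal F$, into the classes on which $\lfloor f_v\rfloor$ is constant.

The *size* $s(T)$ of an index $T$ is the sum, over model nodes $v$, of the span of $f_v$ on $v$. For keys $a<a'$, let $d_T(a,a')$ be the number of nodes containing both. If $g=[a,a')$ is a gap and $x\in g$, we also write this number as $d_T(g)$ or $d_T(x)$.

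Thus $s(T)$ counts table slots and $d_T(x)$ counts search steps. Appendix B shows that the definition captures every search procedure that uses comparisons and rounded outputs of monotone models. This includes the searches of PGM (Ferragina & Vinciguerra, 2020), ALEX (Ding et al., 2020) and LIPP (Wu et al., 2021). Our benchmark is

$$\mathrm{OPT}(A)=\inf_T\Big\{\frac1n\sum_g d_T(g)+\log\Big(2+\frac{s(T)}n\Big)\Big\}.$$

**Training.** To account for training time we need a computational condition on the class.

**Definition 2.2.** The class $\mathcal F$ is *tractable* if its models are stored in $O(1)$ words and evaluated in $O(1)$ time, and the following can be done in time polynomial in $r$. Given $r$ tests of the form $f(a)\ge t$ or $f(a')-f(a)\ge t$, list one model for each pattern of outcomes that occurs in $\mathcal F$.

Linear models are tractable. So are monotone polynomials, splines and ReLU networks of fixed size (Appendix B). Unless stated otherwise, $\mathcal F$ is a fixed tractable class, and constants in $O(\cdot)$ may depend on it.

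## 3 Analysis through Model Elections

We use the division of Zeighami & Shahabi (2024) into a modeling problem and a model utilization problem. The difficulty here is that the competitor is unknown. Its first model may have a large average error and still be the right first step for the models below it. We therefore look for a model that does at least as well as *any* fixed rival on a constant fraction of the data.

### 3.1 The Modeling Problem

We represent a workload by a sorted array of *tokens*, each labelled by a key, with repetitions expressing weight. A *range* is a set of consecutive tokens. The span of a model on a range is its span on the labels.

Fix a range $U$ with $|U|\ge2$ and a budget $F>1$. A model is *admissible* if its span on $U$ is less than $F$. Number the tokens $y=0,\dots,|U|-1$. For $0\le i\le\lceil\log|U|\rceil$, a *block of level $i$* consists of the tokens with a common value of $\lfloor y/2^i\rfloor$. A block is *flat* for $f$ if $f$ has span less than $1$ on it.

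Let $\lambda_f(y)$ be the highest level of a flat block containing $y$. Each token is a voter, and it prefers models with smaller $\lambda_f(y)$, since these resolve its neighborhood more finely.

**Lemma 3.1.** *In time polylogarithmic in $|U|$ one can draw an admissible model $f$ such that, for every admissible $f^*$ and an independent uniform token $y\in U$,*

$$\Pr[\lambda_f(y)\le\lambda_{f^*}(y)]\ge3/8.$$

Majority preferences can be cyclic, so there need not be a single winning model. We draw $f$ from a *maximal lottery* (Kreweras, 1965; Fishburn, 1984), a distribution over candidates that no candidate beats in expectation.

### 3.2 The Model Utilization Problem

The elected model divides $U$ into *cells*, on which $\lfloor f\rfloor$ is constant. For a cell $E$, let $2^i$ be the largest power of two that is at most $\max\{1,|E|/16\}$. Cut $E$ along the blocks of level $i$. This gives at most 33 pieces. The pieces of all cells are the *children* of $U$.

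**Lemma 3.2.** *Let $U'$ be the child containing a uniform token of $U$.*

1. *For every admissible $f^*$, the span of $f^*$ on $U'$ is less than $1$ with probability at least $1/4$.*
2. *For every division of $U$ into a prefix and a suffix, $U'$ lies in one part with probability at least $15/16$.*

So one round imitates the competitor's next step with constant probability, whether that step is an admissible model or a comparison. We apply rounds recursively, with budget $1+|U|/(t+1)^2$ at depth $t$. These budgets have a linear sum. The competitor may use far larger tables, but we show that this causes only one logarithmic loss along a whole search path.

## 4 Results

### 4.1 Indexing Static Data

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Given a sorted key set with $n$ gaps, a workload $P$ and an integer $N\ge n$, one can build in $O(N)$ time a random index $T$ that takes $O(N)$ space and has depth $O(\log N)$. For every index $T^*$ on the same keys,*

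$$\mathbb E\sum_g P(g)\,2^{\,d_T(g)/C-d_{T^*}(g)}\le5\Big(1+\frac{s(T^*)}N\Big).\tag{1}$$

In words, the queries on which a competitor wins by a wide margin have exponentially small weight. This lets the guarantee survive a change of workload.

**Corollary 4.2.** *For the same index $T$, every workload $Q$ and every index $T^*$,*

$$\mathbb E\sum_gQ(g)d_T(g)\le C\Big(\sum_gQ(g)d_{T^*}(g)+\mathrm{KL}(Q\|P)+\log\Big(5+\frac{5s(T^*)}N\Big)\Big).$$

With $Q=P$, the index is optimal up to a constant factor for the given data, workload and space budget.

With $P=Q$ uniform and $N=n$, its expected average search cost is $\Theta(\mathrm{OPT}(A))$. Hence a linear-space learned index asymptotically beats binary search on average exactly when $\mathrm{OPT}(A)=o(\log n)$. Building the index estimates this quantity in linear time.

The divergence term is needed. Suppose $\mathcal F$ contains only constants and $P$ is uniform. Then some gap has expected depth $\Omega(\log n)$. If $Q$ is concentrated on that gap, a competitor has cost $1$, and $\mathrm{KL}(Q\|P)=\log n$.

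### 4.2 Indexing Dynamic Data

Time is divided into *epochs*. An epoch that starts with $n$ gaps lasts for $n$ operations, or until the input ends. Operation $t$ locates a point $x_t$ among the stored keys and then inserts, deletes or reports it. Deleted keys remain as tombstones until the epoch ends.

Let $h_t$ be the number of operations of the epoch whose points lie in the same *initial* gap as $x_t$. It measures how far the new operations depart from the old data.

**Theorem 4.3.** *There is an online learned index with the following guarantee for every operation sequence. An epoch that starts with $n$ gaps uses $O(n)$ space. For every index $T^*$ whose keys include all keys stored during the epoch, the expected time of the epoch is*

$$O\Big(\sum_t d_{T^*}(x_t)+n\log\Big(2+\frac{s(T^*)}n\Big)+\sum_t\min\{\log h_t,\ \log\log n\}\Big).$$

The competitor knows all future keys and queries. It pays nothing for training or updates, and it may be different in each epoch. Under the shift model of Sec. 2.1 the last sum has a simple bound.

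**Corollary 4.4.** *Insert $m$ keys with shift $\delta$ into an empty index, and let $A$ be the final key set. The expected amortized time is*

$$O\big(\mathbb E[\mathrm{OPT}(A)]+\delta\log\log m\big).$$

Thus any bound on the average cost of a static linear-size index on the final data becomes a bound on insertions. The algorithm need not know that index, the distributions or $\delta$.

For example, suppose all densities are at most $\rho$ and $\mathcal F$ contains the linear functions. The model $x\mapsto mx$ followed by binary search gives $\mathbb E[\mathrm{OPT}(A)]=O(\log(2+\rho))$, because a key shares its slot with $O(1+\rho)$ keys in expectation.

**The Price of Shift.** For a matching lower bound we use the *table model*. Creating a table with $k$ arbitrary cut points costs $k$. Probing it costs $1$ and reveals which of its $k+1$ intervals contains $x$. The algorithm must determine the gap of $x$ by probes, after which it sees $x$ in full. All other computation is free. In this cost measure, Theorem 4.3 and Corollary 4.4 hold for every model class, tractable or not (Appendix B).

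**Theorem 4.5.** *Let $\mathcal F$ contain all nondecreasing functions, so that $\mathrm{OPT}(A)<3$ for every $A$. For every always-correct randomized algorithm in the table model, every $m\ge2$ and every $\delta\in[0,1]$, there are $m$ insertions with shift $\delta$ whose expected amortized cost is $\Omega(1+\delta\log\log m)$.*

Even perfect models that are free to train cannot remove the term $\delta\log\log m$. A table cannot cheaply be both large and up to date.

### 4.3 Sorting

**Theorem 4.6.** *Every key set $A$ with $n$ gaps, given in any order, can be sorted in $O(n)$ space and $O(n\cdot\mathrm{OPT}(A))$ expected time.*

This is optimal on each input among recursive partitioning methods. Suppose a method splits each subproblem by a pivot or by a model from $\mathcal F$. Its recursion tree is an index $T$. Distributing the keys costs at least $\sum_g d_T(g)$, and allocating the buckets costs at least $s(T)$. The total is $\Omega(n\cdot\mathrm{OPT}(A))$, even if the best models and pivots are supplied for free.

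## 5 Conclusion and Future Work

For any class of monotone models, the quantity $\mathrm{OPT}(A)$ determines how fast a dataset can be indexed and sorted with those models. For tractable classes it is attained with training included. Distribution shift adds $\Theta(\delta\log\log n)$ per insertion in the worst case over model classes.

Several questions remain. The lower bound uses an unrestricted class, and we do not know whether the additive term is needed for linear models. Our dynamic bounds are amortized and do not bound each individual query. The proof gives $C=840$, which we have not tried to reduce. Finally, the benchmark does not include hashing, word-level parallelism or multidimensional keys.

## A Related Work

Distribution-dependent bounds are known for interpolation search trees (Mehlhorn & Tsakalidis, 1993), their self-adjusting versions (Slastin et al., 2023) and the learned indexes discussed in Sec. 1. Learned sorting (Kristo et al., 2020) has $O(n\log\log n)$ bounds of the same kind (Zeighami & Shahabi, 2024; Sato & Matsui, 2024). Other bounds depend on a deterministic parameter, such as the ratio of gap lengths (Demaine et al., 2004) or the number of linear segments (Ferragina & Vinciguerra, 2020; Gæde et al., 2025). None of these compares search time with the best hierarchy of models. AirIndex (Chockchowwat et al., 2023) and SAIL (Amarasinghe et al., 2026) search for good structures using cost models.

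Two recent papers are closest in aim. Croquevielle et al. (2026) prove lower bounds from the error of the last model on a search path, and leave the effect of the routing structure open. Alpay & Sarıoğlu (2026) characterize the cost for a given dataset and workload when a comparison tree leads to one local predictor. They exclude unconstrained routing by models, and their budget does not count the space of the final search. Our benchmark allows models at every level.

Our notion of optimality follows static optimality (Sleator & Tarjan, 1985) and order-oblivious instance optimality (Afshani et al., 2017). Inequality (1) resembles the competitive optimality of Shannon codes (Cover, 1991). Combining buckets with balanced splits goes back to Dobosiewicz (1978). The fallback structure in Appendix C.4 combines exponential search trees (Andersson & Thorup, 2007) with online learning of search trees (Blum et al., 2003; Kalai & Vempala, 2005). The lower bound draws on round elimination (Beame & Fich, 2002) and on arguments over many time scales (Fredman & Saks, 1989). We know of no earlier use of maximal lotteries to build search structures.

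## B Formalized Setup and Operations

**From an Index to a Search Procedure.** Each node stores its smallest and largest key. A model node $v$ also stores a table with a slot for each integer from $\lfloor f_v(\min v)\rfloor$ to $\lfloor f_v(\max v)\rfloor$. A slot points to its child or, if it has no keys, to the gap that contains it.

A search at $v$ maintains $\min v\le x<\max v$. It selects a child $v'$ by the table or by a comparison. If the slot is empty, or $x<\min v'$, or $x\ge\max v'$, then monotonicity determines the gap. Otherwise the search continues at $v'$. It takes $O(d_T(x))$ time. After contracting nodes with one child, the space is $O(n+s(T))$.

**From a Search Procedure to an Index.** Consider a deterministic procedure that learns about $x$ only through comparisons with stored numbers and through values $\lfloor f(x)\rfloor$ with $f\in\mathcal F$. Clamping an output counts as two comparisons, and $x=1$ has its own answer.

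Run the procedure on every key, and group the keys by their first $i$ outcomes for each $i$. By monotonicity the groups are consecutive, so they form an index $T$. If a group contains both ends of the gap of $x$, then $x$ has the same outcomes so far and the procedure has not stopped. Hence it takes at least $d_T(x)$ steps on $x$.

A model need be evaluated at most once per search, so its occurrences in $T$ are on disjoint sets of keys. If it addresses $k$ positions, it contributes at most $k$ to $s(T)$.

**Restriction.** Intersecting all nodes of an index with a subset of its keys, and deleting empty or redundant nodes, gives an index on the subset. No span and no value $d_T(a,a')$ increases.

**Tractable Classes.** For linear models the tests are half-planes in the two parameters, and one enumerates the faces of their arrangement.

For a fixed semialgebraic family with finitely many parameters, each test is determined by the signs of $O(1)$ polynomials of bounded degree in the parameters. A point in every realizable sign condition can be found with $r^{O(1)}$ operations (Basu et al., 2006, Ch. 13). For these families we assume that roots of polynomials of fixed degree cost unit time.

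Tractability is used only to compute the lottery in Lemma 3.1 and the minimizer in Lemma C.1. For any class, both are finite problems, because models have finitely many relevant behaviors on a finite set. When computation is free, we let all tokens vote and solve both problems exhaustively. This gives the upper bounds in the table model for every class.

**Tombstones.** Searches return a position in the sorted list of stored keys, including tombstones. The nearest undeleted key can also be maintained, at an additional $O(\log\log n)$ amortized cost per operation, by the marked-list structure of Mehlhorn & Näher (1990).

## C Proofs

### C.1 Proofs of Lemmas 3.1 and 3.2

**Sampling Voters.** The function $\lambda_f$ is determined by one test per block. By tractability there are $|U|^{O(1)}$ such functions. Sample $O(\log|U|)$ tokens independently. By Hoeffding's inequality and a union bound, the following holds with probability at least $15/16$: for all pairs $f,f'$, the fraction of tokens with $\lambda_f\le\lambda_{f'}$ differs by at most $1/16$ between the sample and $U$.

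**The Lottery.** Admissibility and the values of $\lambda_f$ on the sample are determined by $O(\log^2|U|)$ tests. List one admissible model for each possible pattern. For listed $f,f'$, let $M(f,f')$ be the number of sampled tokens with $\lambda_f<\lambda_{f'}$, minus the number with $\lambda_f>\lambda_{f'}$.

The matrix $M$ is skew-symmetric, so its zero-sum game has value $0$. Hence there is a distribution $\mu$ with $\mathbb E_{f\sim\mu}M(f,f')\ge0$ for all listed $f'$. Linear programming finds it in polylogarithmic time. Draw $f$ from $\mu$.

Every admissible $f^*$ agrees on the sample with a listed model. So $\Pr[\lambda_f(y)\le\lambda_{f^*}(y)]\ge1/2$ when $y$ is uniform in the sample. When $y$ is uniform in $U$, the probability is at least $\frac{15}{16}\cdot\frac7{16}>\frac38$. This proves Lemma 3.1.

**The Children.** In a cell $E$, at most two pieces are not whole blocks, and together they hold at most $|E|/8$ tokens. Every other piece is a block inside a cell, so it is flat for $f$. If $y$ lies in such a piece and $\lambda_f(y)\le\lambda_{f^*}(y)$, the piece is also flat for $f^*$. This has probability at least $3/8-1/8=1/4$.

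For the second claim, at most one child meets both the prefix and the suffix. It has at least two tokens, so it has at most $|U|/16$. ∎

### C.2 Proof of Theorem 4.1

**Construction.** For each gap $g=[a,a')$, create $1+\lfloor NP(g)\rfloor$ tokens labelled $a$. Add one token labelled $1$. The number $N'$ of tokens satisfies $N\le N'\le3N$.

Starting from the whole array at depth $0$, split every non-singleton range as in Sec. 3.2. A range $U$ at depth $t$ uses fresh coins and the budget

$$F=1+\frac{|U|}{(t+1)^2}.$$

To obtain $T$, represent each key by its first token. Each split becomes one model node followed by at most six levels of comparisons. Delete empty nodes and contract nodes with one child.

**Space and Construction Time.** A child has at most half as many tokens as its parent, so the depth is $O(\log N)$. It also follows that ranges with size in $[2^j,2^{j+1})$ are disjoint, so there are at most $N'/2^j$ of them. Any cost that is polylogarithmic in $|U|$ therefore sums to $O(N)$ over all ranges. This covers the elections.

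A cell $E$ is found by doubling search in $O(1+\log|E|)$ time. Charge this to its largest piece, which has at least $|E|/33$ tokens. Ranges of equal depth are disjoint, so the tables have total size $O(N+\sum_tN'/(t+1)^2)=O(N)$.

**Successful Rounds.** Fix $T^*$ and put $s=s(T^*)$. Let $y$ be a uniform token and let $U_0\supset U_1\supset\cdots$ be the ranges containing it. Extend this sequence by repeating the final singleton. Given the earlier rounds, $y$ is uniform in $U_t$.

If $U_t$ has only one label, declare round $t$ successful. Otherwise let $v_t$ be the lowest node of $T^*$ containing all its labels. Let $\kappa_t$ be the span of $f_{v_t}$ on $U_t$, or $0$ if $v_t$ is a comparison. Write $F_t$ for the budget. There are three types of round.

- **Type A:** $\kappa_t<1$. The labels lie in two children of $v_t$. The round succeeds if the labels of $U_{t+1}$ lie in one child.
- **Type B:** $1\le\kappa_t<F_t$. The round succeeds if $f_{v_t}$ has span less than $1$ on $U_{t+1}$.
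- **Type C:** $\kappa_t\ge F_t$. The round succeeds if $f_{v_t}$ has span less than $2\kappa_t/F_t$ on $U_{t+1}$.

By Lemma 3.2, each round succeeds with conditional probability at least $1/4$. For type B take $f^*=f_{v_t}$, and for type C take $f^*=(F_t/2\kappa_t)f_{v_t}$.

**Two Supermartingales.** Let $S_t$ count the successes in rounds $0,\dots,t-1$. Then $(8/7)^t2^{-S_t}$ is a nonnegative supermartingale starting at $1$. Let $Z\ge1$ be its supremum. By the maximal inequality, $\Pr[Z>z]\le1/z$. Since $\log(8/7)>1/6$,

$$\mathbb E\sqrt Z\le2,\qquad t\le6(S_t+\log Z)\quad\text{for all }t.\tag{2}$$

Let $K(U)$ be the sum, over model nodes $v$ of $T^*$, of the span of $f_v$ on the labels of $U$ that lie in $v$. By monotonicity, the values of $K$ on the children of $U$ sum to at most $K(U)$. A child $U'$ is entered with probability $|U'|/|U|$. So $K(U_t)/|U_t|$ is a nonnegative supermartingale, and it starts at $s/N'$.

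Put $R=\max\{1,\sup_tK(U_t)/|U_t|\}$. For $z\ge1$ we have $\Pr[R>z]\le s/(Nz)$. Hence

$$\mathbb E\sqrt R\le1+s/N,\qquad\kappa_t\le R|U_t|.\tag{3}$$

**Query Time.** Suppose $y$ was created for the gap $g=[a,a')$, and let $D=d_{T^*}(g)\ge1$. Any range containing the first tokens of both $a$ and $a'$ contains $y$. These ranges are therefore $U_0,\dots,U_{\tau-1}$ for some $\tau$, and $d_T(g)\le7\tau$.

For $t<\tau$, the node $v_t$ contains $a$ and $a'$. So these rounds form at most $D$ consecutive *stretches* on which $v_t$ is constant. Within a stretch, $\kappa_t$ does not increase.

Call a round $t<\tau$ *large* if $|U_t|>2R(t+1)^4$. The large rounds form a prefix $0,\dots,\sigma-1$. We claim that each stretch has at most one large success of each type.

- A success of type A ends the stretch.
- After a success of type B, only type A can occur in the stretch.
- After a success of type C in round $t$, (3) shows that the span is below $2R(t+1)^2$. Any later large round $t'$ has $F_{t'}>2R(t'+1)^2$. So no later large round of the stretch has type C.

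Thus $S_\sigma\le3D$, and (2) gives $\sigma\le18D+6\log Z$.

If $\sigma<\tau$, then $2^{\tau-\sigma}\le|U_\sigma|\le2R(\sigma+1)^4$, because sizes at least halve and $|U_{\tau-1}|\ge2$. Using $\log(\sigma+1)\le\sigma$, in all cases

$$\tau\le5\sigma+1+\log R\le91D+30\log(ZR).$$

With $C=840$ it follows that

$$2^{\,d_T(g)/C-D}\le(ZR)^{1/4}\le\tfrac12\big(\sqrt Z+\sqrt R\big).$$

By (2) and (3), the right side has expectation at most $(3+s/N)/2$. The token $y$ is independent of $T$, and it belongs to $g$ with probability at least $P(g)/3$. Multiplying by $3$ proves (1). ∎

### C.3 Proof of Corollary 4.2

We may assume that the divergence is finite. Put $X_g=d_T(g)/C-d_{T^*}(g)$. By Jensen's inequality,

$$\mathbb E\sum_gQ(g)X_g-\mathrm{KL}(Q\|P)=\mathbb E\sum_{g:Q(g)>0}Q(g)\log\frac{P(g)2^{X_g}}{Q(g)}\le\log\mathbb E\sum_gP(g)2^{X_g}.$$

Now apply (1). ∎

### C.4 Proof of Theorem 4.3

Each operation first tries the static index. If that takes too long, it uses a fallback structure. Fix the epoch and $T^*$, and write $d^*=d_{T^*}$, $s=s(T^*)$ and $\eta=2+s/n$.

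#### C.4.1 Searching a Small Fixed Set

An index is *$b$-narrow* if, at each model node $v$, the values of $\lfloor f_v\rfloor$ on $v$ lie among $b$ consecutive integers.

**Lemma C.1.** *There is a constant $\gamma\ge1$ such that the following holds for $b\ge2$ and any set $B$ with at most $2b$ gaps. Any fixed sequence of searches $x_1,\dots,x_q$ can be served online in $O(b^\gamma)$ space and expected time*

$$O\Big(b^\gamma+\min_T\sum_id_T(x_i)\Big),$$

*where $T$ ranges over the $b$-narrow indexes on $B$.*

*Proof.* Let $k\le2b$ be the number of gaps. It suffices to consider indexes in which every internal node has at least two children. Their depth vectors lie in $\{1,\dots,k\}^k$.

Given nonnegative gap weights, an index of minimum weighted depth can be found by dynamic programming over sets of consecutive keys. The value of a set is the weight of its gaps plus the smallest total value of the parts, over all allowed partitions. To list the model partitions, shift the model by an integer so that its rounded values lie in $\{0,\dots,b-1\}$, and use the tests $f(a)\ge t$ for $t=0,\dots,b$. So the optimal index can be built in time $O(\beta)$ for some integer $\beta=b^{O(1)}$.

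We use the following result (Kalai & Vempala, 2005, Theorem 1.1(a)). Suppose the decisions in $\mathbb R^k$ have $\ell_1$-diameter at most $\Delta$, the cost vectors have $\ell_1$-norm at most $\alpha_1$, and all inner products between them have absolute value at most $\alpha_2$. In each of $J$ rounds, play a minimizer for the sum of the past cost vectors and a uniform vector from $[0,1/\varepsilon]^k$, where $0<\varepsilon\le1$. Then the expected cost exceeds that of the best fixed decision by at most $\varepsilon\alpha_1\alpha_2J+\Delta/\varepsilon$.

Let a round be a batch of $\beta$ searches, with its gap counts as the cost vector. Take $\Delta=k^2$, $\alpha_1=\beta$, $\alpha_2=k\beta$ and $\varepsilon=1/(k\beta)$. The excess is at most $q+\beta+k^3\beta$. Rebuilding before each batch costs $O(q+\beta)$ in total. Every search has depth at least $1$, so the lemma follows. ∎

#### C.4.2 The Fallback Structure

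**Construction.** We keep a sorted list of *entries*, each labelled by a key. Initially there is one for each key other than $1$. Every operation at a point $x$ adds an entry directly after the last entry whose label is at most $x$. The new label is $x$ if $x$ is newly inserted, and otherwise the left end of its gap. Each key points to its last entry, so this position is known once $x$ is located. There are at most $2n$ entries.

Define

$$c_0=1,\qquad b_j=\max\{2,\lfloor c_{j-1}^{1/(2\gamma)}\rfloor\},\qquad c_j=b_jc_{j-1}.$$

Then $c_j\ge2^j$, $b_j^\gamma=O(\sqrt{c_{j-1}})$ and $c_{j-1}\le b_j^{4\gamma}$. The last inequality shows that $\log c_j=O(\log b_j)$ and that $\log c_j$ grows at least geometrically. The first $H$ with $c_H>n$ is therefore $O(\log\log n)$.

The entries form level $0$ of a tree whose root has level $H$. A non-root node of level $j\ge1$ has between $b_j$ and $2b_j-1$ children, and it splits in half on reaching $2b_j$. A new entry gets the parent of the entry before it. The root has at most $2n/c_{H-1}<2b_H$ children, so it never splits. A node of level $j$ holds at most $2^jc_j\le c_j^2$ entries.

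The *interval* of a node is $[\ell,r)$. Here $\ell$ is the label of its first entry, and $r$ is the label of the entry after its last one, or $1$ if there is none. The nonempty intervals of its children are the gaps of a set $B$ with minimum $\ell$ and maximum $r$. The node routes searches by Lemma C.1 on $B$. It restarts that algorithm whenever its list of children changes. Call the time between restarts a *period*. The set $B$ is fixed during a period.

**Space and Maintenance.** Nodes only split, so there are $O(n/c_{j-1})$ periods at level $j$. Each has a fixed cost $O(b_j^\gamma)=O(\sqrt{c_{j-1}})$, which also pays for editing the child list. These costs sum to $O(n)$. The same sum bounds the space.

**A Narrow Competitor for Each Period.** For a key $a$, let $\Phi(a)$ be the sum, over model nodes $v$ of $T^*$, of the span of $f_v$ on $v\cap[0,a]$. The function $\Phi$ is nondecreasing with values in $[0,s]$. For $a\le a'$ in $v$ we have $f_v(a')-f_v(a)\le\Phi(a')-\Phi(a)$.

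Consider a period of a level-$j$ node, and put $z=c_j^3$. Call a key $a$ *central* if

$$\Phi(\ell)+z<\Phi(a)<\Phi(r)-z.$$

Divide $B$ into three consecutive parts: the keys with $\Phi\le\Phi(\ell)+z$, the central keys, and the rest. We define a $b_j$-narrow index on $B$.

At most two comparisons separate the parts. The central part uses balanced comparisons. Each outer part uses the restriction of $T^*$, starting from the lowest node containing $\ell$ and $r$. Every model there has span at most $z$. Replace such a model $f$ by the nested models $f/b_j^i$ for $i=\lceil\log z/\log b_j\rceil,\dots,0$. These are $O(1)$ levels of $b_j$-narrow nodes, and they produce the same partition as $f$.

Suppose a search is routed to the child with interval $[p,p')$. If $p$ and $p'$ are both central, call the search *central at level $j$*. It then has depth $O(\log c_j)$ in this index. Otherwise its depth is

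$$O\big(1+d^*(p,p')-d^*(\ell,r)\big).\tag{4}$$

The differences in (4) are nonnegative and telescope along the search path. The last interval contains $x$, so its value of $d^*$ is at most $d^*(x)$. The terms (4) therefore sum to $O(H+d^*(x))$.

**Central Searches.** A central search at level $j$ requires $s>2z$. In that case divide $[0,s]$ into at most $2s/z$ *chunks* of length at most $z$. Assign each entry to the chunk containing the value of $\Phi$ at its label.

The entry added by a central search has a central label. All entries in its chunk then have labels strictly between $\ell$ and $r$. They all belong to the current level-$j$ node, so there are at most $c_j^2$ of them. Entries are never removed during the epoch. Hence each chunk receives at most $c_j^2+1$ entries from searches that are central at level $j$.

There are thus at most $\min\{n,4s/c_j\}$ such searches. Their total depth is at most a constant times

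$$\sum_j\min\{n,4s/c_j\}\log c_j=O(n\log\eta).$$

Indeed, the levels with $c_j\le\eta^2$ contribute $O(n\log\eta)$ by the geometric growth of $\log c_j$. At the other levels $4s/c_j\le4n/\sqrt{c_j}$, and these contribute $O(n)$.

**Total Time.** Suppose a set $I$ of operations searches the fallback structure, where $I$ is independent of its coins. The periods and their search sequences are then also independent of those coins. Applying Lemma C.1 to each period bounds the expected time by

$$O\Big(n\log\eta+\sum_{t\in I}\big(d^*(x_t)+\log\log n\big)\Big).\tag{5}$$

#### C.4.3 Combining the Structures

At the start of the epoch, build the index $T$ of Theorem 4.1 with uniform $P$ and $N=n$. For each initial gap, keep its left end and its new keys in a $(2,4)$-tree. Insertion at a known position takes $O(1)$ amortized time (Huddleston & Mehlhorn, 1982).

An operation searches $T$ to find its initial gap $g_t$, and then searches that gap's tree. This would take $\phi_t=O(d_T(g_t)+\log h_t)$ steps. We stop after $L=\lceil\log\log n\rceil$ steps and use the fallback if the search is unfinished. In either case, both structures are then updated at the known position. Removing tombstones at the end of the epoch takes $O(n)$ time.

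The set $I=\{t:\phi_t>L\}$ does not depend on the fallback's coins. By (5), the expected total time is

$$O\Big(n\log\eta+\sum_td^*(x_t)+\mathbb E\sum_t\min\{\phi_t,L\}\Big).$$

For an initial gap $g=[a,a')$, put $X_g=d_T(g)/C-d^*(a,a')$. Theorem 4.1, applied to the restriction of $T^*$, gives $\mathbb E\sum_g2^{X_g}\le5n\eta$. Also $d^*(a,a')\le d^*(x_t)$ when $x_t\in g$. For all real $X$ and $w>0$ we have $X\le\log w+2^X/w$. Taking $w=\eta h_t$ gives

$$\min\{\phi_t,L\}=O\Big(d^*(x_t)+\log\eta+\min\{\log h_t,L\}+\frac{2^{X_{g_t}}}{\eta h_t}\Big).$$

The gap $g_t$ occurs exactly $h_t$ times, so the last terms have expected sum at most $5n$. ∎

### C.5 Proofs of Corollary 4.4 and Theorem 4.6

**Summing over Epochs.** With only insertions, the epochs start with $n=1,2,4,\dots$ gaps. Fix the $m$ keys and use one index $T^*$ on the final set in every epoch. Then $\sum_td_{T^*}(x_t)\le\sum_gd_{T^*}(g)$, and

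$$\sum_{2^i\le m}2^i\log\big(2+s(T^*)/2^i\big)=O\big(m\log(2+s(T^*)/m)\big).$$

Taking the infimum over $T^*$, the expected time is

$$O\Big(m\cdot\mathrm{OPT}(A)+\sum_t\min\{\log h_t,\log\log m\}\Big).\tag{6}$$

**Sorting.** Insert the keys in uniformly random order and read off the list. Consider an epoch with $n-1$ earlier keys. Two of its operations share an initial gap exactly when their keys are adjacent among these $n+1$ keys. This has probability $2/(n+1)$. So $\mathbb E h_t\le3$, and (6) proves Theorem 4.6.

**Insertions with Shift.** Couple each $x_u$ with a sample $z_u$ from the first distribution, independently over $u$, so that $\Pr[x_u\ne z_u]\le\delta$. Call $u$ *changed* if $x_u\ne z_u$.

Fix an operation $t$ in an epoch with $n\ge2$. Let $I$ index the $n-1$ earlier keys, and let $J$ index the other operations of the epoch. Put $p_u=z_u$ for $u\in I$ and $p_u=x_u$ for $u\in J$. Call $u$ *near* if no $z_i$ with $i\in I$ lies strictly between $z_t$ and $p_u$.

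Condition on $(x_u,z_u)$. The points $z_t$ and $z_i$ for $i\in I\setminus\{u\}$ are i.i.d., and there are at least $n-1$ of them. If $u$ is near, then $z_t$ is the closest of them to $p_u$ on one side. This has probability at most $2/(n-1)$. Since $|I\cup J|\le2(n-1)$, the probability that $t$ or some near index is changed is at most $5\delta$.

Suppose this does not happen. Then the neighbors of $z_t=x_t$ among $(z_i)_{i\in I}$ are actual keys, and every operation of the epoch that falls between them is unchanged. So $h_t$ is at most the corresponding count for the i.i.d. sequence $(z_u)$. That count has mean at most $3$, as in the sorting argument. Therefore

$$\mathbb E\min\{\log h_t,\log\log m\}\le\log3+5\delta\log\log m,$$

and (6) proves Corollary 4.4. ∎

### C.6 Proof of Theorem 4.5

A model with $f(a_i)=i$ gives $\mathrm{OPT}(A)\le1+\log3<3$.

Every insertion after the first needs a probe. We may therefore assume that $m$ is large and $\delta\ge m^{-1/2}$. Decreasing $\delta$ by a factor of at most two, assume also that $1/\delta$ is an integer.

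We allow comparisons as unit-cost probes with one cut, and we require tables to be created between operations. A table created and probed within one operation can be simulated by comparisons and created afterwards. This at most doubles the cost. Let $X$ be the number of probes and $Y$ the number of cuts in all created tables.

**Construction.** Put

$$w_0=1,\qquad M_j=8w_{j-1}^2,\qquad w_j=2M_jw_{j-1}.$$

Then $4w_j=4^{3^j}$. The largest $d$ with $w_d\le\delta m$ satisfies $d=\Omega(\log\log m)$. Let $m'$ be the largest multiple of $w_d/\delta$ that is at most $m$, so $m'\ge m/2$.

Take a tree of height $d$. A node of height $j\ge1$ has one *fast* child and $M_j$ *slow* children. Give the root the rate $\delta$. A node $u$ of rate $\pi_u$ gives rate $\pi_u/2$ to its fast child and $\pi_u/(2M_j)$ to each slow child.

For a node $u$ of height $j$, divide the first $m'$ time steps into consecutive *lives* of integer length $w_j/\pi_u$. A slow child has the same lives as its parent. A fast child has $M_j$ lives within each life of its parent.

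Each node has an open interval as its *home*, which is fixed during each life. The root's home is $(0,1)$. The home of a node of height $j\ge1$ is divided into $M_j+1$ equal parts. The first $M_j$ are the homes of its slow children. The last is divided into $G$ equal pieces, where $G$ is chosen below. At the start of each of its lives, the fast child takes an independent uniform piece as its home.

At time $t\le m'$, choose each leaf with probability equal to its rate, and draw $x_t$ uniformly from its home. With the remaining probability $1-\delta$, and at all times after $m'$, draw $x_t$ uniformly from $(0,1)$. Given all the homes, the insertions are independent, atomless and have shift $\delta$. It suffices to bound the cost averaged over the homes.

**Probes at Unexposed Nodes.** Call an internal node *exposed* at time $t$ if some table existing at the start of operation $t$ has both

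- a cut in the home of its fast child, and
- cuts in the homes of more than half of its slow children.

Take an unexposed node and any available probe. Choose a child in proportion to its rate. With probability at least $1/4$, the probe has no cut in that child's home.

Fix $t\le m'$. Condition on the homes, the earlier keys, the algorithm's coins and the event that a leaf is chosen. We reveal the path to that leaf gradually, starting at the root. We maintain a node $u$ such that all earlier answers are constant on its home. The next probe is then determined.

While this probe has a cut in the home of $u$, reveal the next node of the path and move $u$ there. Once it has no such cut, answer it and continue with the next probe. Stop on reaching a leaf or when the algorithm stops.

Call a move *final* if the current probe has no cut in the new home. Each probe has at most one final move. A move from an unexposed node is final with conditional probability at least $1/4$. So the expected number of moves from unexposed nodes is at most four times the expected number of probes.

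If the chosen leaf's home contains an earlier key, the algorithm cannot stop while $u$ is internal. Points on both sides of that key would have received the same answers. In this case all $d$ moves are made.

There are $\delta m'$ lives of leaves in total. A life of length $\Lambda\ge2$ is visited with probability $1/\Lambda$ at each step. Its expected number of visits after the first is $(1-1/\Lambda)^\Lambda\ge1/4$. Consequently

$$4\,\mathbb EX\ge\frac{d\delta m'}4-\mathbb EW,\qquad W=\sum_{t\le m'}\sum_u\pi_u\,\mathbf 1[u\text{ is exposed at }t].\tag{7}$$

Here $\mathbb EW$ is the expected total number of exposed nodes on the chosen paths. Always $W\le dm$.

**The Cost of Exposure.** Call a life of a fast child *spoiled* if, at its start, fewer than $dm$ cuts exist and one of them lies in the new home. Given the existing tables and the parent's home, this has probability at most $dm/G$. Choose $G$ so large that the probability of any spoiled life is at most $1/(dm)$.

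If $Y\ge dm$, then $W\le Y$. Suppose that $Y<dm$ and no life is spoiled. Let a node $u$ of height $j$ be exposed during some life of its fast child. The exposing table must have been created during that life, and it has more than $M_j/2$ cuts in the home of $u$.

The life has length $2w_{j-1}/\pi_u$, so $u$ contributes at most $2w_{j-1}$ to $W$ during it. Charge each of those cuts $4w_{j-1}/M_j=1/(2w_{j-1})$. At any time, homes of equal height are disjoint, so a cut is charged at most once per height. Since $\sum_j1/(2w_{j-1})\le1$, again $W\le Y$.

Hence $\mathbb EW\le\mathbb EY+1$, and (7) gives

$$4\,\mathbb EX+\mathbb EY\ge\frac{d\delta m'}4-1=\Omega(\delta m\log\log m).$$

Some fixed choice of homes attains this bound. Together with the $m-1$ necessary probes, this proves the theorem. ∎
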